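# Sharp Bounds on Weight Importance and Hessian Bias under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several groups of weights can each fit the training data, gradient descent divides the work among them, and this division decides which groups can later be pruned. The "larger Hessian wins more" theorem of Li, Sattar, Thrampoulidis and Oymak bounds the share of each group under blockwise smoothness and Polyak–Łojasiewicz (PL) conditions. We strengthen all four of its conclusions and give matching examples. The main ingredient is a new descent inequality. It shows that for an $M$-smooth, $\mu$-PL loss, a gradient step of size $\eta\le 1/M$ multiplies the loss by at most $(1-\eta\mu)^2$. This is the exact worst-case rate, and it improves the best bounds obtained by performance estimation. We also show that blockwise smoothness alone does not justify the learning rate of the original theorem: on a non-convex loss, gradient descent can cycle. If $L$ is the sum of the blockwise smoothness constants, the largest safe learning rate has order $1/(L\log(L/\mu))$ for large $L/\mu$.

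## 1 Introduction

An over-parameterized network can fit its training set in many ways, and often a single layer could do so alone. A natural measure of what a layer has learned is the increase in loss when it is reset to its initial value. Li, Sattar, Thrampoulidis and Oymak [1] call this the *natural importance*. Their Theorem 4.3 relates it to curvature. Under blockwise PL and smoothness conditions, the loss decays geometrically, a block with a small Hessian moves little, resetting that block costs little, and resetting the other blocks costs a lot.

Three questions remain. How large a curvature advantage guarantees that a group of weights is important? What is the true rate at which the loss decays? And are blockwise assumptions enough when the loss is not convex?

**Contributions:** We answer these questions as follows.

• **The sharp form of "larger Hessian wins more":** Let $\kappa$ be the smoothness constant of a group divided by the total PL constant. At convergence, the importance of the group is at most $\min(\kappa^2,\kappa)$ times the initial loss, compared with $8\kappa^2$ in [1]. The remaining weights have positive importance whenever $\kappa<1$, whereas [1] needs $\kappa<(\sqrt3-1)/4\approx0.18$. Both statements are best possible (Theorem 3.2 and Proposition 3.3).

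• **The exact rate under the PL condition:** We replace the factor $1-\eta\mu$ by $(1-\eta\mu)^2$, which quadratics attain. This factor is valid for all $M$-smooth $\mu$-PL losses if and only if $\eta\le1/M$. We also improve the known closed-form rates for every $\eta\in(1/M,2/M)$ (Corollary 3.4).

• **The learning rate under blockwise assumptions:** The proof in [1] uses a positive semidefinite Hessian, which its statement does not assume. We show that the statement fails without some such hypothesis. A logarithmic reduction of the learning rate is necessary and sufficient to repair it (Theorem 4.2 and Proposition 4.3).

### 1.1 Related work

**Pruning and importance:** Curvature-based saliency goes back to Optimal Brain Damage [2]. Our definitions are those of [1]. The pruning formulas for linear models proposed there were put on a rigorous footing by Chang et al. [3]. Our subject is the other half of [1], on optimization dynamics.

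**Convergence under the PL condition:** For an $M$-smooth loss and $\eta=1/M$, the classical contraction factor is $1-\mu/M$ [4, 5]. Zhang and Zhang [6] obtain $(M-\mu)/(M+\mu)$ for convex losses. Without convexity, Abbaszadehpeivasti, de Klerk and Zamani [7] obtain $(2M-2\mu)/(2M+\mu)$ from a semidefinite relaxation, which Rubbens, Hendrickx and Taylor [8] tighten numerically. Hong and Ling [9] solve a multi-step relaxation for all $\eta<2/M$, and leave the worst case over actual PL functions undetermined. For the implicit proximal point method, the analogous sharp factor $(1+\eta\mu)^{-2}$ is due to Chen et al. [10].

**Distance from initialization:** Oymak and Soltanolkotabi [11] bound the length of the gradient descent path by $\sqrt{8\mathcal L(\theta_0)/\mu}$; see also [12]. For gradient flow, the classical Łojasiewicz argument gives $\sqrt{2\mathcal L(\theta_0)/\mu}$ [13]. We obtain the gradient flow constant in discrete time.

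**Techniques:** We use the square root of the loss as a potential, as in [1, 11, 13]. Lemma A.2 is the usual argument for error bounds and quadratic growth [5, 14], run uphill. Descent inequalities with an error term appear in [15]. It is classical in elliptic regularity that a bounded Laplacian controls mixed derivatives only up to a logarithm, with examples of the type $xy\log(x^2+y^2)$ [16]. Section 4 builds on this fact.

Section 2 fixes the setting. Section 3 states the sharp bounds, Section 4 treats losses that are only blockwise smooth, and Section 5 lists open problems. All proofs are in the appendices.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $B(\theta,\varrho)$ for a closed ball, and $a_+=\max(a,0)$. For $\Delta\subseteq[p]$, the complement is $\bar\Delta$. The vectors $\theta_\Delta$ and $\nabla_\Delta\mathcal L$ keep the entries in $\Delta$ and are zero elsewhere. The loss $\mathcal L:\mathbb R^p\to\mathbb R$ is differentiable with minimum value $0$.

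**Definition 2.1 (Natural importance [1]).** The importance of the weights of $\theta$ in $\Delta$, relative to $\theta_0$, is
$$\mathcal I^N_\Delta(\theta,\theta_0)=\mathcal L(\theta_{\Delta,0}+\theta_{\bar\Delta})-\mathcal L(\theta).$$

**Definition 2.2 (Partial PL and smoothness, PPLS [1]).** PPLS holds over $\Delta_i$ with parameters $L_i\ge\mu_i\ge0$ if $\nabla_{\Delta_i}\mathcal L$ is $L_i$-Lipschitz in $\theta_{\Delta_i}$, the other weights being fixed, and $\|\nabla_{\Delta_i}\mathcal L\|^2\ge2\mu_i\mathcal L$ everywhere.

Throughout, $[p]$ is partitioned into blocks $\Delta_1,\dots,\Delta_D$, and PPLS holds over each. Put $L=\sum_iL_i$ and $\mu=\sum_i\mu_i$, and assume $\mu>0$. Summing over the blocks gives the PL inequality
$$\|\nabla\mathcal L(\theta)\|^2\ge2\mu\mathcal L(\theta).\tag{2.1}$$
Our bounds use the $\mu_i$ only through (2.1). We run $\theta_{\tau+1}=\theta_\tau-\eta\nabla\mathcal L(\theta_\tau)$ from a point with $\mathcal L(\theta_0)>0$.

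For a union of blocks $\Delta$, define
$$L_\Delta=\sum_{\Delta_i\subseteq\Delta}L_i,\qquad \kappa=L_\Delta/\mu,\qquad q=\min(\kappa,\sqrt\kappa).$$
We assume $L_\Delta>0$, since otherwise the loss does not depend on $\theta_\Delta$.

**Definition 2.3 (Admissible learning rate).** For $\varepsilon\ge0$, a learning rate $\eta>0$ is *$\varepsilon$-admissible* if, for all $\theta,h\in\mathbb R^p$,
$$\mathcal L(\theta+h)\le(1+\varepsilon)\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),h\rangle+\frac{\|h\|^2}{2\eta}.\tag{2.2}$$
It is *admissible* if this holds with $\varepsilon=0$.

If $\mathcal L$ is $M$-smooth, meaning that $\nabla\mathcal L$ is $M$-Lipschitz, then every $\eta\le1/M$ is admissible. A convex loss with blockwise constants $L_i$ is $L$-smooth [17]. The proof in [1] works with $L$-smoothness and $\eta\le1/L$, so admissibility holds in every case that proof covers.

## 3 Sharp Bounds on Importance and Hessian Bias

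The usual descent lemma bounds the next loss by $\mathcal L-\frac\eta2\|\nabla\mathcal L\|^2$. Under the PL condition, this bound can be multiplied by a further factor $1-\eta\mu$.

**Lemma 3.1 (Descent under PL).** Suppose (2.1) holds and $\eta\le1/\mu$ is $\varepsilon$-admissible. Then, for every $\theta$,
$$\mathcal L(\theta-\eta\nabla\mathcal L(\theta))\le(1-\eta\mu)\Big[(1+\varepsilon)\mathcal L(\theta)-\frac\eta2\|\nabla\mathcal L(\theta)\|^2\Big].\tag{3.1}$$

The new iterate minimizes the paraboloid on the right of (2.2). By the PL condition, the loss rises at a definite rate along some path leaving that iterate. Since it must stay under the paraboloid, it has to start well below the vertex. This argument uses (2.1) on a whole ball, whereas the relaxations in [7, 9] impose it only at the iterates.

**Theorem 3.2 (Larger Hessian wins more, sharp form).** Let $\eta$ be admissible, let $\Delta$ be a union of blocks, and put $r_\tau=\sqrt{\mathcal L(\theta_\tau)/\mathcal L(\theta_0)}$. For all $\tau\ge0$,
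$$\mathcal L(\theta_\tau)\le(1-\eta\mu)^{2\tau}\mathcal L(\theta_0),\tag{3.2}$$
$$\sum_{t<\tau}\|\theta_{\Delta,t+1}-\theta_{\Delta,t}\|\le q(1-r_\tau)\sqrt{2\mathcal L(\theta_0)/L_\Delta},\tag{3.3}$$
$$\mathcal I^N_\Delta(\theta_\tau,\theta_0)/\mathcal L(\theta_0)\le\big(r_\tau+q(1-r_\tau)\big)^2-r_\tau^2,\tag{3.4}$$
$$\mathcal I^N_{\bar\Delta}(\theta_\tau,\theta_0)/\mathcal L(\theta_0)\ge\big(1-q(1-r_\tau)\big)_+^2-r_\tau^2.\tag{3.5}$$
If $\eta\mu\le1/2$, the PL inequality is needed only on the ball $B(\theta_0,\sqrt{2\mathcal L(\theta_0)/\mu})$.

Using $0\le r_\tau\le(1-\eta\mu)^\tau$ gives the following comparison. Recall that $q\le\kappa$.

| Quantity | Theorem 4.3 of [1] | Theorem 3.2 |
|---|---|---|
| $\mathcal L(\theta_\tau)/\mathcal L(\theta_0)\le$ | $(1-\eta\mu)^\tau$ | $(1-\eta\mu)^{2\tau}$ |
| $\mu\lVert\theta_{\Delta,\tau}-\theta_{\Delta,0}\rVert^2/\mathcal L(\theta_0)\le$ | $8\kappa$ | $2\min(\kappa,1)$ |
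| $\mathcal I^N_\Delta/\mathcal L(\theta_0)\le$ | $8\kappa^2+4\kappa(1-\eta\mu)^{\tau/2}$ | $q^2+2q(1-\eta\mu)^\tau$ |
| $\mathcal I^N_{\bar\Delta}/\mathcal L(\theta_0)\ge$ | $1-8\kappa^2-4\kappa-(1-\eta\mu)^\tau$ | $(1-q)_+^2-(1-\eta\mu)^{2\tau}$ |

Thus, if progress is measured by the square root of the loss, the group $\Delta$ accounts for at most $q$ times the total progress. When $\kappa<1$, resetting $\Delta$ after training brings back at most a fraction $\kappa^2$ of the initial loss. Resetting $\bar\Delta$ brings back at least a fraction $(1-\kappa)^2$.

### 3.1 Tightness and Larger Learning Rates

The converse in [1] matches its theorem up to constants and condition numbers. Theorem 3.2 has exact converses.

**Proposition 3.3 (Tightness).** Fix $\mu>0$.

(a) For every $\kappa\in(0,1]$ there is a least-squares problem for which (3.2)–(3.5) are all equalities, for every $\eta\le1/\mu$ and every $\tau$.

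(b) For every $\kappa>1$ there are convex losses for which, with $\eta=1/L$ and $\tau\to\infty$, the two sides of each of (3.3)–(3.5) are arbitrarily close.

(c) For every $M>\mu$ and $\eta>1/M$ there is a convex $M$-smooth loss satisfying (2.1), and an initial point, for which (3.2) fails at $\tau=1$.

By part (c), the rate must change form at $\eta=1/M$. Lemma 3.1 remains useful past this point.

**Corollary 3.4 (Rates for all learning rates).** Let $\mathcal L$ be $M$-smooth and satisfy (2.1). Put $m=\mu/M<1$ and $\omega=\eta M$. Each gradient step multiplies the loss by at most
$$\begin{cases}(1-\omega m)^2,&0<\omega\le1,\\ 1-\omega m(3-\omega-m),&1<\omega<2-m,\\ (\omega-1)^2,&2-m\le\omega<2.\end{cases}$$
In the first and third ranges, the $\tau$-th power of this factor is the exact worst case after $\tau$ steps.

For $\omega>1$, the $\tau$-step bound of [9, Theorem 3.1] is at least $\big(1-\omega m\frac{4-\omega^2}{2+\omega m}\big)^\tau$. Our factor in the middle range is strictly smaller, because there
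$$(3-\omega-m)(2+\omega m)-(4-\omega^2)=(\omega-1)^2+m(\omega-1)(2-\omega)+(1-\omega m^2)>0.$$
We do not claim that the middle factor is optimal, and we have not compared it with the numerical bounds of [8].

## 4 Non-convex Losses and the Role of the Learning Rate

PPLS bounds the diagonal blocks of the Hessian. Without convexity, the off-diagonal blocks can be arbitrarily large. They can be large only at small scales, however, as the next lemma shows. Its constants do not depend on $p$ or $D$.

**Lemma 4.1 (Descent from blockwise smoothness).** For every $\varepsilon\in(0,1]$, each $\eta>0$ with
$$\frac1\eta\ge L\Big(5+\frac12\log\frac1\varepsilon\Big)$$
is $\varepsilon$-admissible.

Together with Lemma 3.1, this gives a theorem that assumes nothing beyond PPLS.

**Theorem 4.2 (Larger Hessian wins more under PPLS alone).** Let $\delta\in(0,1)$ and
$$\eta\le\frac1{L\big(6+\log\frac{L}{\delta\mu}\big)}.$$
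Then $\mathcal L(\theta_\tau)\le(1-(1-\delta)\eta\mu)^{2\tau}\mathcal L(\theta_0)$, and (3.3)–(3.5) hold with $q/(1-\delta)$ in place of $q$.

The logarithm cannot be removed, even if one asks only for convergence.

**Proposition 4.3 (Gradient descent can cycle).** There is an absolute constant $C$ with the following property. Suppose $0<\mu<L$ and
$$\frac{C}{L\log(L/\mu)}\le\eta\le\frac1L.$$
Then some $C^\infty$ loss on $\mathbb R^4$ satisfies PPLS over two blocks with $L_i=L/2$ and $\mu_i=\mu/2$, and has a gradient descent orbit of period two on which the loss is a positive constant.

Taking $\eta=1/L$ and $L/\mu\ge e^C$ contradicts the convergence claim of [1, Theorem 4.3] as stated. That theorem is correct for convex or $L$-smooth losses, so its application to linear regression is unaffected.

## 5 Conclusion

We determined the worst-case share of learning that a group of weights can take, in terms of its curvature ratio $\kappa$. The argument also gives the exact rate of gradient descent on smooth PL losses for $\eta\le1/M$. Under blockwise smoothness alone, we found the order of the largest safe learning rate. Some questions remain open. What is the exact rate for $1<\eta M<2-\mu/M$? What is the best constant in the logarithmic threshold of Section 4?

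## Organization of the Supplementary Material

1. Appendix A proves Lemma 3.1, Theorem 3.2 and Corollary 3.4.
2. Appendix B constructs the examples of Proposition 3.3.
3. Appendix C proves Lemma 4.1, Theorem 4.2 and Proposition 4.3.

We write $g=\sqrt{2\mathcal L}$. We also fix a non-increasing $C^\infty$ function $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[2,\infty)$ and $|\beta'|\le2$.

## A The Sharp Form of Larger Hessian Wins More

We begin with upper and lower bounds on the growth of $g$. The upper bound is standard; compare [1, Lemma B.1].

**Lemma A.1.** For every union of blocks $\Delta$, we have $\|\nabla_\Delta\mathcal L\|\le\sqrt{L_\Delta}\,g$, and $g$ is $\sqrt{L_\Delta}$-Lipschitz in $\theta_\Delta$. Moreover, $\nabla\mathcal L$ is continuous.

**Proof.** For $t>0$, smoothness in block $i$ gives
$$0\le\mathcal L(\theta-t\nabla_{\Delta_i}\mathcal L(\theta))\le\mathcal L(\theta)-t(1-tL_i/2)\|\nabla_{\Delta_i}\mathcal L(\theta)\|^2.$$
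Optimizing over $t$ yields $\|\nabla_{\Delta_i}\mathcal L\|^2\le L_ig^2$, and we sum over the blocks in $\Delta$. It follows that $\sqrt{2\mathcal L+c}$ has partial gradient of norm at most $\sqrt{L_\Delta}$ for every $c>0$. Letting $c\downarrow0$ gives the Lipschitz bound.

Finally, blockwise smoothness makes each partial derivative a uniform limit of difference quotients, which are continuous. ∎

**Lemma A.2 (Ascent).** Suppose $g(y)>0$, $\varrho>0$, and (2.1) holds on $B(y,\varrho)$. Then
$$\max_{B(y,\varrho)}g\ge g(y)+\sqrt\mu\,\varrho.$$

**Proof.** Fix $0<\alpha<\sqrt\mu$, and let $z$ maximize $g(z)-\alpha\|z-y\|$ over the ball. Comparison with $y$ gives $g(z)\ge g(y)+\alpha\|z-y\|>0$. So $g$ is differentiable at $z$, and $\|\nabla g(z)\|\ge\sqrt\mu$ by (2.1).

Moving a distance $t$ from $z$ along $\nabla g(z)$ increases $g$ by at least $\sqrt\mu\,t-o(t)$, and increases the penalty by at most $\alpha t$. Hence $z$ is not an interior point, and $g(z)\ge g(y)+\alpha\varrho$. Let $\alpha\uparrow\sqrt\mu$. ∎

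### A.1 Proof of Lemma 3.1

We may assume $\eta\mu<1$. The case $\eta\mu=1$ follows by using smaller PL constants and taking a limit. Put
$$G=\nabla\mathcal L(\theta),\qquad \theta^+=\theta-\eta G,\qquad E=(1+\varepsilon)g(\theta)^2-\eta\|G\|^2.$$
Completing the square in (2.2) gives
$$g(z)^2\le E+\|z-\theta^+\|^2/\eta\quad\text{for all }z.\tag{A.1}$$
In particular, $E\ge g(\theta^+)^2\ge0$. We must show that $g(\theta^+)^2\le(1-\eta\mu)E$, so we may assume $g(\theta^+)>0$. Set
$$b=\sqrt{E/(1-\eta\mu)},\qquad\varrho=\eta\sqrt\mu\,b.\tag{A.2}$$
On $B(\theta^+,\varrho)$, inequality (A.1) gives $g^2\le(1-\eta\mu)b^2+\eta\mu b^2=b^2$. Lemma A.2 then gives $g(\theta^+)+\eta\mu b\le b$. Therefore
$$g(\theta^+)^2\le(1-\eta\mu)^2b^2=(1-\eta\mu)E.\qquad∎$$

### A.2 Proof of Theorem 3.2

To cover Theorem 4.2 as well, let $\delta\in[0,1)$, and suppose that $\eta\le1/\mu$ is $\varepsilon$-admissible with $\varepsilon=2\delta\eta\mu$. Write $q_\delta=q/(1-\delta)$, $g_t=g(\theta_t)$ and $G_t=\nabla\mathcal L(\theta_t)$.

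Theorem 3.2 is the case $\delta=0$. There the condition $\eta\le1/\mu$ is automatic, since (2.1) and (2.2) give $0\le\mathcal L(\theta_1)\le(1-\eta\mu)\mathcal L(\theta_0)$.

**Step 1: Proving (3.2).** We claim that
$$g_t-g_{t+1}\ge(1-\delta)\,\eta\,\max\{\mu g_t,\ \sqrt\mu\,\|G_t\|\}.\tag{A.3}$$
If $g_t=0$, then $G_t=0$ and both sides vanish. Otherwise, put $s=\|G_t\|^2/g_t^2\ge\mu$. By (A.1), $1+\varepsilon-\eta s\ge0$. Lemma 3.1 and the arithmetic–geometric mean inequality give
$$\frac{g_{t+1}}{g_t}\le\sqrt{(1-\eta\mu)(1+\varepsilon-\eta s)}\le1+\delta\eta\mu-\eta\frac{\mu+s}2\le1-(1-\delta)\eta\frac{\mu+s}2.$$
Since $(\mu+s)/2\ge\sqrt{\mu s}\ge\mu$, this proves (A.3). In particular, $g_{t+1}\le(1-(1-\delta)\eta\mu)g_t$, which gives the rate.

**Step 2: Proving (3.3).** By Lemma A.1 and (A.3),
$$\begin{aligned}\|\theta_{\Delta,t+1}-\theta_{\Delta,t}\|&\le\eta\min\{\sqrt{L_\Delta}\,g_t,\ \|G_t\|\}\\&\le\min\Big\{\frac{\sqrt{L_\Delta}}\mu,\frac1{\sqrt\mu}\Big\}\frac{g_t-g_{t+1}}{1-\delta}=\frac{q_\delta}{\sqrt{L_\Delta}}(g_t-g_{t+1}).\end{aligned}$$
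Sum over $t<\tau$ and use $g_0-g_\tau=(1-r_\tau)g_0$.

**Step 3: Proving (3.4) and (3.5).** Step 2 gives
$$\sqrt{L_\Delta}\,\|\theta_{\Delta,\tau}-\theta_{\Delta,0}\|\le q_\delta(1-r_\tau)g_0.$$
The point $\theta_{\Delta,0}+\theta_{\bar\Delta,\tau}$ differs from $\theta_\tau$ only on $\Delta$. Likewise, $\theta_{\Delta,\tau}+\theta_{\bar\Delta,0}$ differs from $\theta_0$ only on $\Delta$. Lemma A.1 and $g\ge0$ therefore give
$$g(\theta_{\Delta,0}+\theta_{\bar\Delta,\tau})\le\big(r_\tau+q_\delta(1-r_\tau)\big)g_0,\qquad g(\theta_{\Delta,\tau}+\theta_{\bar\Delta,0})\ge\big(1-q_\delta(1-r_\tau)\big)_+g_0.$$
Square both inequalities, subtract $g_\tau^2$, and divide by $g_0^2$.

**Step 4: Localizing the PL condition.** Let $\delta=0$ and $\eta\mu\le1/2$. Suppose that $g_t>0$ and that (2.1) holds on $B_t=B(\theta_t,g_t/\sqrt\mu)$. Step 1 uses (2.1) only at $\theta_t$ and on $B(\theta_{t+1},\varrho)$, with $\varrho$ as in (A.2). By Cauchy–Schwarz,
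$$\eta\|G_t\|+\varrho=\frac{g_t}{\sqrt\mu}\Big(\sqrt{\eta\mu}\sqrt{\eta s}+\frac{\eta\mu}{\sqrt{1-\eta\mu}}\sqrt{1-\eta s}\Big)\le\frac{g_t}{\sqrt\mu}\sqrt{\frac{\eta\mu}{1-\eta\mu}}\le\frac{g_t}{\sqrt\mu}.$$
So $B(\theta_{t+1},\varrho)\subseteq B_t$, and (A.3) holds at time $t$. It gives $\|\theta_{t+1}-\theta_t\|\le(g_t-g_{t+1})/\sqrt\mu$, and hence $B_{t+1}\subseteq B_t$. By induction, it suffices to have (2.1) on $B_0$. ∎

### A.3 Proof of Corollary 3.4

The first range is (3.2) with a single block. Now let $\omega>1$ and $\mathcal L(\theta)>0$. Put $G=\nabla\mathcal L(\theta)$ and write $\|G\|^2=2Ma\mathcal L(\theta)$. By (2.1) and Lemma A.1, $a\in[m,1]$.

The function
$$\phi(t)=\frac{\mathcal L(\theta-tG/M)}{\mathcal L(\theta)}-at^2$$
is concave by $M$-smoothness, and $\phi(0)=1$. Lemma 3.1 with learning rate $1/M$ gives $\phi(1)\le(1-m)(1-a)-a$. Concavity gives $\phi(\omega)\le1+\omega(\phi(1)-1)$, so
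$$\frac{\mathcal L(\theta-\eta G)}{\mathcal L(\theta)}\le1-\omega m-\omega a(2-\omega-m).$$
The right side is largest at $a=m$ when $\omega<2-m$, and at $a=1$ otherwise. These values give the stated factors. The losses $\mu x^2/2$ and $Mx^2/2$ attain the first and third factors, respectively, at every step. ∎

## B Theorem 3.2 is Tight

We prove the three parts of Proposition 3.3 with $\theta=(x,y)\in\mathbb R^2$. In (a) and (b), each coordinate is a block and $\Delta=\{1\}$.

**Proof of (a).** Take
$$\mathcal L=\frac\mu2\big(\sqrt\kappa\,x+\sqrt{1-\kappa}\,y\big)^2,\qquad\theta_0=(\sqrt\kappa,\sqrt{1-\kappa}).$$
Then $L_1=\mu_1=\kappa\mu$ and $L_2=\mu_2=(1-\kappa)\mu$, and every $\eta\le1/\mu$ is admissible. We have $\mathcal L(\theta_0)=\mu/2$ and $\theta_\tau=r_\tau\theta_0$, where $r_\tau=(1-\eta\mu)^\tau$.

The first coordinate travels a distance $\sqrt\kappa(1-r_\tau)$. Resetting $x$ makes the residual $\sqrt\kappa\,x+\sqrt{1-\kappa}\,y$ equal to $r_\tau+\kappa(1-r_\tau)$. Resetting $y$ makes it $1-\kappa(1-r_\tau)$. Since $q=\kappa$, all four bounds are equalities. ∎

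**Proof of (b).** For $\gamma>0$, put $u=(1,\sqrt{\kappa-1})$ and $v=(\gamma,-\sqrt{\kappa-1}/\gamma)$. Let $\Pi$ be the projection onto the convex cone $\mathcal C$ generated by $e_1=(1,0)$ and $u$. The function
$$\tfrac12\|\Pi(z)\|^2=\max_{\lambda\in\mathcal C}\big(\langle\lambda,z\rangle-\tfrac12\|\lambda\|^2\big)$$
is convex, and its gradient $\Pi(z)$ is $1$-Lipschitz. Hence
$$\mathcal L(x,y)=\frac\mu2\|\Pi(xu+yv)\|^2$$
is convex, with $L_1=\kappa\mu$ and $L_2=\mu\|v\|^2$.

If $\lambda=ae_1+bu$ with $a,b\ge0$, then $\langle u,\lambda\rangle=a+b\kappa\ge a+b\sqrt\kappa\ge\|\lambda\|$. Thus $(\partial_x\mathcal L)^2\ge2\mu\mathcal L$, and PPLS holds with $\mu_1=\mu$ and $\mu_2=0$.

Start at $\theta_0=(1,\gamma)$. Since $u+\gamma v=(1+\gamma^2)e_1$, we have $\mathcal L(\theta_0)=\frac\mu2(1+\gamma^2)^2$ and
$$\nabla\mathcal L(t\theta_0)=\mu(1+\gamma^2)\,t\theta_0\qquad(t\ge0).$$
Because $L>\mu(1+\gamma^2)$, the iterates move monotonically to $0$ along this ray. As $\tau\to\infty$:

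- The two sides of (3.3) tend to $1$ and $1+\gamma^2$.
- Since $\mathcal L(1,0)=\mu\kappa/2$, the two sides of (3.4) tend to $\kappa/(1+\gamma^2)^2$ and $\kappa$.
- Since $\Pi(0,-\sqrt{\kappa-1})=0$, we have $\mathcal L(0,\gamma)\le\mu\gamma^4/2$. The two sides of (3.5) therefore tend to a number in $[0,\gamma^4]$ and to $0$.

Letting $\gamma\downarrow0$ completes the proof. ∎

**Proof of (c).** Choose $c$ with $\max(\mu,1/\eta)<c<M$, and then $\alpha\in(0,1)$ with $1-\alpha<\eta c-1$. The function $\zeta(x,y)=x\beta(|x|)\beta(|y|)$ is smooth and compactly supported. It satisfies $\zeta(0)=0$, $\nabla\zeta(0)=(1,0)$ and $\partial_1\zeta\le1$.

For small $\gamma>0$, put
$$\theta_0=(1,\gamma),\qquad\varrho=\gamma^{3/2},\qquad d=\frac{\alpha c(c-\mu)\gamma^2}{2\mu},$$
and define
$$\mathcal L(\theta)=\frac{\mu x^2+cy^2}2-d\varrho\,\zeta\Big(\frac{\theta-\theta_0}\varrho\Big).$$
The perturbation has Hessian $O(\gamma^{1/2})$ and vanishes near the origin. For small $\gamma$, the loss is therefore convex and $M$-smooth, with minimum value $0$.

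Off the support of the perturbation, $\|\nabla\mathcal L\|^2-2\mu\mathcal L=c(c-\mu)y^2\ge0$. On the support, $\theta=\theta_0+O(\gamma^{3/2})$, and
$$\|\nabla\mathcal L\|^2-2\mu\mathcal L=c(c-\mu)y^2-2\mu d\,x\,\partial_1\zeta+O(\gamma^3)\ge(1-\alpha)c(c-\mu)\gamma^2-O(\gamma^{5/2})>0.$$
So (2.1) holds everywhere.

For small $\gamma$, the first iterate $\theta_1=(1-\eta\mu+\eta d,\ (1-\eta c)\gamma)$ lies off the support. Expanding and dropping the nonnegative term $\mu\eta^2d^2$ gives
$$2\mathcal L(\theta_1)-2(1-\eta\mu)^2\mathcal L(\theta_0)\ge\eta c(c-\mu)\gamma^2\big[\eta c-1-(1-\alpha)(1-\eta\mu)\big]>0.\qquad∎$$

## C Proofs for Blockwise Smooth Losses

### C.1 Proof of Lemma 4.1

**Step 1: Reduction to $D$ variables.** Fix $\theta$ and $h\ne0$. Write $h=\sum_iv_ie_i$, where $e_i$ is a unit vector supported on $\Delta_i$, so that $\|v\|=\|h\|$. Define $F(u)=\mathcal L(\theta+\sum_iu_ie_i)$ on $\mathbb R^D$.

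Then $\partial_iF$ is $L_i$-Lipschitz in $u_i$. By Lemma A.1, $F$ is $C^1$, $\|\nabla F\|^2\le2LF$, and $\sqrt{2F}$ is $\sqrt L$-Lipschitz. Put $a=\sqrt{2F(0)}$. It suffices to prove
$$R:=F(v)-F(0)-\langle\nabla F(0),v\rangle\le\varepsilon F(0)+\frac L2\Big(5+\frac12\log\frac1\varepsilon\Big)\|v\|^2.\tag{C.1}$$
If $a\le\sqrt L\|v\|$, the preceding bounds give
$$R\le2a\sqrt L\|v\|+\frac L2\|v\|^2\le\frac52L\|v\|^2,$$
which is enough. From now on, assume $a>\sqrt L\|v\|$.

**Step 2: Gaussian smoothing.** Let $Z\sim\mathcal N(0,I_D)$, $P_t\psi(u)=\mathbb E\,\psi(u+\sqrt tZ)$ and $F_t=P_tF$. The function $F$ grows at most quadratically, and $\nabla F$ at most linearly. So $F_t$ is smooth for $t>0$, $\nabla F_t=P_t\nabla F$, and $(F_t,\nabla F_t)\to(F,\nabla F)$ pointwise as $t\downarrow0$.

Averaging preserves the coordinatewise Lipschitz bounds, so $|\partial_i^2F_t|\le L_i$. By the heat equation,
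$$H_t:=\partial_tF_t=\frac12\sum_i\partial_i^2F_t\quad\text{satisfies}\quad|H_t|\le L/2.$$

Let $e=v/\|v\|$ and $\xi=\langle Z,e\rangle$. Differentiating the Gaussian kernel gives
$$\partial_eP_t\psi(u)=t^{-1/2}\,\mathbb E[\xi\,\psi(u+\sqrt tZ)],\qquad\partial_e^2P_t\psi(u)=t^{-1}\,\mathbb E[(\xi^2-1)\,\psi(u+\sqrt tZ)].\tag{C.2}$$
Here $\mathbb E|\xi|=\sqrt{2/\pi}<1$ and $\mathbb E|\xi^2-1|=\sqrt{8/(\pi\mathrm e)}<1$. Apply (C.2) to $H_t=P_{t-s}H_s$ and let $s\downarrow0$. This yields $|\partial_e^kH_t|\le\frac L2t^{-k/2}$ for $k=1,2$. Integrating in time, we obtain, for $0<t\le T$,
$$|F_t-F|\le\frac{Lt}2,\qquad|\partial_eF_t-\partial_eF|\le L\sqrt t,\qquad\partial_e^2F_t\le\partial_e^2F_T+\frac L2\log\frac Tt.\tag{C.3}$$

**Step 3: Choosing the two scales.** Take $T=a^2/L$. For $u$ on the segment $[0,v]$, we have $2F(u)\le4a^2$, and so $2F_T(u)\le5a^2$ by (C.3). The first formula in (C.2) with $\psi=\partial_eF$, followed by Cauchy–Schwarz, gives
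$$\partial_e^2F_T(u)\le\sqrt{2LF_T(u)/T}\le\sqrt5\,L.$$
Apply Taylor's formula to $F_t$ on $[0,v]$ and use (C.3):
$$\begin{aligned}R&\le Lt+L\sqrt t\,\|v\|+\frac L2\Big(\sqrt5+\frac12\log\frac Tt\Big)\|v\|^2\\&\le\frac32Lt+\frac L2\Big(1+\sqrt5+\frac12\log\frac Tt\Big)\|v\|^2.\end{aligned}$$
With $t=\varepsilon T/3$, the first term equals $\varepsilon F(0)$. Since $1+\sqrt5+\frac12\log3<5$, this proves (C.1). ∎

### C.2 Proof of Theorem 4.2

Put $N=1/(\eta L)$, so that $N\ge6+\log\frac L{\delta\mu}\ge6$. Then $\eta\mu\le1/6$, and $\varepsilon=2\delta\eta\mu$ lies in $(0,1)$. Using $\log x\le x/\mathrm e$, we get
$$5+\frac12\log\frac1\varepsilon=5+\frac12\log\frac N2+\frac12\log\frac L{\delta\mu}\le5+\frac N{10}+\frac{N-6}2\le N.$$
By Lemma 4.1, $\eta$ is $\varepsilon$-admissible. Steps 1–3 of Appendix A.2 now give all the claims. ∎

### C.3 Proof of Proposition 4.3

Fix a parameter $A\ge1$. The constants in $O(\cdot)$ below are absolute, and subscripts $x,y,w$ denote partial derivatives.

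**Step 1: A large mixed derivative.** Put $r=\sqrt{x^2+y^2}$ and $\ell=\log r^2$, and define
$$\psi(x,y)=Axy\,\beta(3+\ell/A),\qquad\psi(0,0)=0.$$
This function equals $Axy$ for $r\le\mathrm e^{-A}$ and vanishes for $r^2\ge\mathrm e^{-A}$. It is therefore smooth, and $|\psi|\le A\mathrm e^{-A}/2<1/5$. Since $|\ell_x|\le2/r$ and $|\ell_{xx}|\le2/r^2$,
$$|\psi_x|\le(A+2)\mathrm e^{-A/2}=O(1),\qquad\psi_{xx}=(2y\ell_x+xy\ell_{xx})\beta'+\frac{xy\ell_x^2}A\beta''=O(1).$$
The same bounds hold in $y$.

**Step 2: The loss.** Put $\rho=\mathrm e^{-A}/7$, $\gamma=\rho^2/24$ and $z_0=(3\rho,3\rho)$. Define
$$\chi(x,y)=\sum_\pm\beta\big(\|(x,y)\pm z_0\|/\rho\big),\qquad\sigma(w)=w\,\beta(|w|/\gamma).$$
The function $\chi$ is supported in the union $K$ of the two disjoint discs $B(\pm z_0,2\rho)$. On $K$, we have $|x|,|y|\ge\rho$ and $r<7\rho$, so $\psi=Axy$ near $K$. Also,
$$\|\nabla\chi\|\le2/\rho,\quad\nabla^2\chi=O(\rho^{-2}),\quad|\sigma|\le2\gamma,\quad\sigma'=O(1),\quad\sigma''=O(1/\gamma).$$
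Set
$$F(x,y,w)=\tfrac12(3+w)^2+\beta(|w|)\,\psi(x,y)-3\chi(x,y)\,\sigma(w),$$
$$f(x,x',y,y')=F\big(x,y,\rho(x'+y')\big).$$
The two blocks are $(x,x')$ and $(y,y')$. The Hessian of $f$ in the first block has entries $F_{xx}$, $\rho F_{xw}$ and $\rho^2F_{ww}$, all of which are $O(1)$. By symmetry, both blocks are $C_0$-smooth for an absolute constant $C_0\ge1$.

**Step 3: The partial PL inequalities.** If $|w|\ge2$, then $f=\frac12(3+w)^2$, and $(\partial_{x'}f)^2=(\partial_{y'}f)^2=2\rho^2f$.

If $|w|<2$, then $0<f<13$, and there are two cases.

- Suppose $(x,y)\notin K$ or $|w|>2\gamma$. The last term of $F$ vanishes nearby, so $F_w\ge1-2/5$. Hence $\partial_{x'}f=\partial_{y'}f\ge\rho/2$.
- Suppose $(x,y)\in K$ and $|w|\le2\gamma$. Then $|F_x|=|Ay-3\chi_x\sigma|\ge\rho-12\gamma/\rho=\rho/2$. Likewise, $|F_y|\ge\rho/2$.

In both cases, each partial gradient has squared norm at least $\rho^2/4$. Consequently $\min f=0$, and both blocks satisfy the partial PL inequality everywhere with constant $\rho^2/104$.

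**Step 4: The cycle.** Let $\theta_0=(3\rho,0,3\rho,0)$. At $\pm\theta_0$ we have $w=0$, $\chi=1$, $\sigma=0$ and $\sigma'=1$, so $F_w=0$. It follows that
$$\nabla f(\pm\theta_0)=\pm A\theta_0,\qquad f(\theta_0)=f(-\theta_0)>0.$$
Given $L$ and $\eta\le1/L$, take $A=4C_0/(\eta L)$ and $\mathcal L=\frac L{2C_0}f$. A gradient step then maps $\pm\theta_0$ to $\mp\theta_0$. Each block is $L/2$-smooth and has PL constant
$$\frac L2\cdot\frac{\mathrm e^{-8C_0/(\eta L)}}{5096\,C_0}\ge\frac L2\,\mathrm e^{-C/(\eta L)},\qquad C:=8C_0+\log(5096\,C_0).$$
The right side is at least $\mu/2$ whenever $\eta\ge C/(L\log(L/\mu))$. ∎
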